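\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On Trading Bandwidth for Re-sequencing Buffer in Time-Sensitive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A flow that sends one packet per time unit through a network with delay jitter $N$ needs a re-sequencing buffer of $N-1$ packets. This dimensioning rule is tight, but only for a source that sends its data as is. We determine, up to constant factors, the buffer that is needed when the source may code. We consider a periodic flow, a lossless network that may reorder arbitrarily within its jitter bound, large packets, and schemes whose timing does not depend on the content of the data. With $g$ times the bandwidth and a worst-case delay increased by $d$, the minimal buffer, if it exceeds one packet, is of order $\min\{N/\sqrt g,\;N^2/(g\min(N,d+1))\}$. Thus coding divides the buffer by about $\sqrt g$ at no cost in worst-case delay, whereas replication gains nothing. The lower bound covers non-linear codes and gives exact constants in several regimes. In particular, for $d\geq N$ and $N\to\infty$, the minimal buffer is asymptotic to $N/(2g)$ when $g$ is large, and the fraction that can be saved is asymptotic to $\sqrt{2(g-1)}$ when $g$ is close to $1$. Last, we show that the memory is moved rather than removed: source and receiver together must always be able to store $N$ packets.
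\end{abstract}

\section{Introduction}\label{sec:intro}
Time-sensitive networks give each flow a deterministic bound on delay and rule out buffer overflow. They do not always preserve packet order, because of parallel switching fabrics, multiple paths and packet replication~\cite{rfc8655}. An application that consumes its data in order is then preceded by a re-sequencing buffer, which has to be dimensioned for the worst case.

Mohammadpour and Le Boudec~\cite{mlb} solved this dimensioning problem. In a lossless network, the required size is the reordering byte offset (RBO) of the flow. If only the delay jitter of the network is known, the RBO can be as large as everything that the flow sends during one jitter interval, less one packet. In return, re-sequencing is ``for free'': it adds nothing to the worst-case delay. The cost of in-order delivery is therefore memory, which grows as the product of rate and jitter and is located at the receiver, however small that device may be.

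The tightness proof in~\cite{mlb} assumes that every packet carries one unit of application data. It leaves open whether this memory is a requirement of in-order delivery itself. Sending more copies does not help, and a conventional erasure code makes the receiver collect a whole block before it can decode. This raises three questions. Can any scheme go below the RBO? Can it do so without increasing the worst-case delay? What is the least buffer for a given bandwidth and a given delay?

We answer these questions for a periodic flow and a lossless network of which only the jitter is known. Let $N$ be the number of data units produced during one jitter interval, so that the buffer in~\cite{mlb} is $N-1$ packets. The source may send $g$ packets per data unit, and the worst-case delay may grow by $d$ periods of the flow. Packets are large, and the timing of a scheme does not depend on the content of the data.

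Our main result (Theorem~\ref{thm:main}) is that the minimal buffer $B^*$ satisfies
\begin{equation}\label{eq:law}
1+B^*\asymp 1+\min\left\{\frac{N}{\sqrt g},\;\frac{N^2}{g\min(N,d+1)}\right\}
\end{equation}
for all $N\geq1$, $g\geq1$ and $d\geq0$, where $\asymp$ means equality up to universal constant factors. There are thus three different laws. The buffer is of order $N$ without coding, $N/\sqrt g$ with coding and no extra delay, and $N/g$ when one more jitter interval of delay is allowed. In the last case, and for $N\to\infty$, we obtain the exact constant both for large $g$ and for $g$ close to $1$. For example, with $10\%$ more bandwidth the minimal buffer is between $0.64N$ and $0.67N$.

The main technical step is a lower bound that holds for all codes and all packet sizes (Theorem~\ref{thm:lower}). Up to an explicit error term, which vanishes for large buffers, it states that
\begin{equation}\label{eq:informal}
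N^2+B^2\leq 2gB\min(N,d+B).
\end{equation}
Its proof shows that, if $K$ packets arrive in a suitable order, a receiver with memory $B$ can extract no more than about $\sqrt{2BK-B^2}$ packets of information from them. The upper bounds come from explicit codes (Theorems~\ref{thm:free} and~\ref{thm:burst}), in which a packet is useful to the receiver even if it arrives very early. Finally, Theorem~\ref{thm:source} identifies what remains of the bound in~\cite{mlb} under coding: it holds for the sum of the memories of the source and of the receiver.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:sys} gives the model. The lower bounds are in Section~\ref{sec:lower} and the codes in Section~\ref{sec:codes}. Section~\ref{sec:dim} combines them, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendix.

\section{Related Work}\label{sec:related}
The RBO is defined in~\cite{rfc4737}. Worst-case re-sequencing is analyzed for parallel switches in~\cite{iliadis}, for general network elements in~\cite{mlb}, and after packet replication and elimination in~\cite{thomas}. These works do not consider coding.

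Coding against reordering has mostly been studied as a way to reduce delay~\cite{walsh07,walsh08,leith,cloud}. Walsh, Weber and wa Maina~\cite{walsh07,walsh08} obtain rate--delay trade-offs for a block of packets that arrives in random order. They use priority encoding transmission~\cite{pet}, which is closely related to multilevel diversity coding~\cite{yeung}, and they do not limit the memory of the decoder. We borrow from these works the idea of giving each part of the data its own erasure code and its own share of every packet. The code in item~2 of Theorem~\ref{thm:burst} is a priority encoding with particular weights.

The closest result on memory is by Gupta, Guruswami and Singhal~\cite{ggs}. Their channel preserves order but corrupts a constant fraction of the bits, and their decoder must write an $n$-bit message in order using space $s$. They show that the code length must be $\Omega(n^2/s)$ and that $n^{2+o(1)}/s$ suffices when $s$ grows faster than every power of $\log n$. The law $N/g$ has the same quadratic form, as do time--space trade-offs for sorting~\cite{borodin}. Our channel is different, and our results also cover causal sources with deadlines and give exact constants. Neither the law $N/\sqrt g$ nor \eqref{eq:informal} appears, to our knowledge, in earlier work. Our proof uses sums of the type of Massey's directed information~\cite{massey} and a form of Han's inequality~\cite{han}; we prove what we need of both.

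\section{Background Information}\label{sec:sys}
\subsection{Network Assumptions}
An application produces a \emph{stream} of $n$ data units of $L$ bits each, where $n$ is finite but arbitrary. Unit $i$ is produced at time $i$. From time $1$ on, the source emits packets, each with a sequence number and a payload of $L$ bits. Sizes and entropies are measured in multiples of $L$ bits, and headers are not counted.

The network is lossless. After subtraction of a constant, the delay of every packet is an arbitrary number in $[0,N)$, where $N$ is a positive integer. Packets that arrive at the same time are processed one by one, in an order chosen by the network. As in~\cite{mlb}, the jitter bound is given; we do not model how it depends on the load.

\subsection{Re-sequencing without Coding}\label{sec:uncoded}
If every unit is sent once, when it is produced, the required buffer is $N-1$ and unit $i$ is delivered by time $i+N$ \cite[Theorems 3, 4 and 6]{mlb}.

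This cannot be improved if payloads are copies of units and the receiver stores whole payloads, however many copies are sent. Indeed, let the network hold the packets emitted in $(u-N,u]$, for $u=N,2N,\dots$, and release them at time $u$ in decreasing order of unit. Let $i$ be the first unit that is neither delivered nor stored just before time $u$. All later units of the batch arrive before unit $i$, and a buffer of size $B$ retains at most $B$ of them. Hence $i$ grows by at most $B+1$ per batch, and bounded delay requires $B\geq N-1$.

\subsection{Coding Schemes}\label{sec:schemes}
In a \emph{scheme}, the payload of a packet is any function of the units produced up to its emission. Upon an arrival or a timer event, the receiver reads its buffer and the arriving packet, if any. It then delivers the next zero or more bits of the stream and rewrites its buffer. The sequence numbers and arrival times of past packets are available to it at no cost. A scheme is deterministic and must be correct for every $n$, every stream and every behaviour of the network.

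We assume that \emph{timing is independent of content}: emission times are fixed in advance, and the number of bits delivered at each step depends only on the sequence numbers and arrival times seen so far.

A scheme has \emph{bandwidth} $g\geq1$, \emph{extra delay} $d\in\{0,1,\dots\}$ and \emph{buffer} $B$ if
\begin{enumerate}
\item it emits at most $gn+o(n)$ packets;
\item unit $i$ is completely delivered by time $i+N+d$;
\item between two steps, the buffer content takes at most $2^{BL}$ values.
\end{enumerate}
We call $B^*(N,g,d)$ the infimum of $B$ over all schemes and all packet sizes $L$. Our lower bounds hold for every $L$, whereas our codes need $L$ to be large and suitably divisible.

For the lower bounds we also allow the receiver to read back what it has delivered. Its \emph{state} is the pair formed by the delivered bits and the buffer content. Entropies refer to a uniformly random stream, with the behaviour of the network held fixed.

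\subsection{Notation List}
\begin{itemize}
\item $N$: delay jitter, in periods of the flow.
\item $g,d,B$: bandwidth, extra delay and buffer of a scheme.
\item $X_v$: payload of packet $v$; $X_S=(X_v)_{v\in S}$.
\item $H$, $I$: entropy and mutual information.
\item $[x]^+=\max(x,0)$.
\item $f(K)=K$ if $0\leq K\leq B$, and $f(K)=\sqrt{2BK-B^2}$ if $K\geq B$. This function is increasing and concave.
\end{itemize}

\section{Lower Bounds on the Re-sequencing Buffer}\label{sec:lower}
We first bound what a receiver can extract from one batch of packets. We then apply this bound to a flow with deadlines, and finally consider the memory of the source.

\subsection{Information Extracted from One Batch}
\begin{lemma}\label{lem:batch}
Consider a receiver with buffer $B\geq1$ in state $Y_0$, and $K$ packets that the network releases at the same time. Let $\varepsilon=B^{-1/3}$. There is an order of these packets such that the resulting state $Y$, and the increase $\ell$ in the number of completely delivered units, satisfy
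\begin{equation}\label{eq:batch}
H(Y\mid Y_0)\leq(1+11\varepsilon)f(K)+0.7\,\varepsilon\ell .
\end{equation}
\end{lemma}
The proof is in the appendix. The idea is as follows. Suppose that $\rho$ units are delivered while the packets arrive in random order. The last $i$ arrivals before any given instant form a random set of $i$ packets, and such a set contains at most $i$ units of information about the entire stream. So at least $\rho-i$ of the delivered units must already be accounted for in the buffer $i$ arrivals before their delivery. Summing over $i$ gives $\rho^2/2\lesssim BK$.

Two points require more work. First, the receiver chooses when to deliver after it has seen the order, so the arrivals that precede a delivery are not a random set. We construct one order that is bad for all delivery schedules at once. Second, the term $-B^2$ comes from the beginning of the batch and needs a separate argument.

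\subsection{Bandwidth, Delay and Buffer}
\begin{theorem}\label{thm:lower}
Consider a scheme as in Section~\ref{sec:schemes}, with any packet size, bandwidth $g$, extra delay $d$ and buffer $B$, where $1\leq B\leq N$. Then
\begin{equation}\label{eq:lower}
\frac{N}{1+40B^{-1/3}}\leq\sqrt{2gB\min(N,d+B+1)-B^2}.
\end{equation}
This remains true if payloads, but not emission times, may depend on feedback about the entire past of the receiver.
\end{theorem}
The proof is in the appendix and has two steps. The network holds packets for $N$ time units and then releases first those emitted during the last $d+\lfloor B\rfloor+1$ time units. We first show that the deadline forces the receiver to make all its progress with these recent packets. We then apply Lemma~\ref{lem:batch} to them.

\begin{remark}
For $g=1$ and $d=0$, the right-hand side of \eqref{eq:lower} is less than $B+1$. Without extra bandwidth or delay, the buffer of~\cite{mlb} is therefore asymptotically optimal among all codes.
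\end{remark}

\begin{remark}
The assumption on timing is harmless for large packets. We show after the proof that \eqref{eq:lower} also holds for schemes without feedback whose timing depends on content, provided that for each $n$ they exist with arbitrarily large $L$ and the same bound on the number of packets.
\end{remark}

\subsection{Memory at the Source}
We say that the source has memory $B_{\mathrm s}$ if its state $\Sigma_i$, just after unit $i$ is produced, takes at most $2^{B_{\mathrm s}L}$ values. Here the packets emitted in $[i,i+1)$ are functions of $\Sigma_i$, and $\Sigma_{i+1}$ is a function of $\Sigma_i$ and unit $i+1$.

\begin{theorem}\label{thm:source}
Every scheme as in Section~\ref{sec:schemes} with source memory $B_{\mathrm s}$ and buffer $B$ satisfies $B_{\mathrm s}+B\geq N$, whatever its bandwidth and extra delay.
\end{theorem}
The proof, in the appendix, lets the network reverse every batch. Re-sequencing without coding attains the bound, with $B_{\mathrm s}=1$ and $B=N-1$. The code of Theorem~\ref{thm:free} below approaches it at the other extreme, with $B_{\mathrm s}=N$ and $B/N$ small. Coding is thus useful when memory is cheaper at the source, for example when the source stores the data anyway or serves many receivers.

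\section{Codes with a Small Re-sequencing Buffer}\label{sec:codes}
\subsection{The Staircase Buffer}\label{sec:stair}
Cut the stream into consecutive \emph{pieces} of $m$ symbols of a finite field, and regard each piece as a polynomial of degree less than $m$. A packet \emph{carries} a piece if it contains the value of this polynomial at a point determined by its sequence number. Packets that carry the same piece use different points, so any $m$ of them determine the piece~\cite{rs}.

Call \emph{position} the number $k$ of pieces delivered so far. When a packet arrives, the \emph{staircase buffer} does the following.
\begin{enumerate}
\item For $j=1,\dots,m$: if the packet carries piece $k+j$ and fewer than $m-j+1$ symbols of this piece are stored, it stores the new symbol. It drops all other symbols.
\item If piece $k+1$ now has $m$ symbols, it decodes and delivers this piece and erases its symbols.
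\end{enumerate}
Between arrivals, every piece has at most $m-1$ stored symbols, and the total is at most $m(m+1)/2$. These properties and the next lemma remain true if the position also advances by other means, the symbols of delivered pieces being erased.

\begin{lemma}\label{lem:stair}
Suppose that the position is at least $k_0$ at some instant, and let $k_1>k_0$. Call a later arrival \emph{useful} if it carries every piece up to $k_1$ that is still undelivered when it arrives. After $k_1-k_0+m-1$ useful arrivals, piece $k_1$ is delivered, whatever other packets arrive in between.
\end{lemma}
The proof, by induction, is in the appendix.

\subsection{A Code with No Extra Delay}
The next result does not require the flow to be periodic.
\begin{theorem}\label{thm:free}
Let the network be lossless with delays in $[0,V)$, and let at most $N$ units be produced in any interval $(t-V,t]$. Let $g\geq2$ be an integer. For suitable, arbitrarily large $L$, there is a code that emits $g$ packets whenever a unit is produced, delivers every unit within time $V$ of its production, has source memory $N$, and has buffer
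\begin{equation}\label{eq:free}
B\leq N\sqrt{2/g}+4N/g+1 .
\end{equation}
\end{theorem}
The proof is in the appendix. Each packet contains an uncoded fragment of the newest unit and carries all pieces of the last $N$ units. The fragments guarantee the deadline. A packet that arrives early leaves a fragment in the buffer, but it also moves the staircase forward. The receiver therefore catches up before many fragments can accumulate.

\subsection{Codes with Extra Delay}
If the source may wait, it can send bursts and dispense with the fragments.
\begin{theorem}\label{thm:burst}
In the model of Section~\ref{sec:sys}, the following schemes exist for suitable, arbitrarily large $L$.
\begin{enumerate}
\item Let $\tau\leq\min(N,d+1)$ be a positive integer, $M=\lceil N/\tau\rceil$ and $W=M\tau$. For every positive multiple $P$ of $M$, there is a scheme with extra delay $d$ and
\begin{equation}\label{eq:burst}
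g=\frac{P+W-1}{\tau},\qquad B=\frac{W(W+1)}{2P}.
\end{equation}
\item If $B\leq K$ are positive integers with $B(1+\ln(K/B))\geq N$, there is a scheme with bandwidth $K/N$, extra delay $N-1$ and buffer $B$.
\end{enumerate}
\end{theorem}
The proof is in the appendix. Item~1 uses the staircase buffer and is efficient for large $g$. Item~2 uses priority encoding~\cite{pet} and is efficient for $g$ close to $1$.

\begin{remark}
The scheme in item~1 sends one burst every $\tau$ time units, and the proof only uses that $P+W-1$ packets of each burst arrive. If the network may lose up to $E$ packets per burst, it is enough to add $E$ packets to each burst. Buffer and delay are unchanged, and no timeout is needed.
\end{remark}

\section{Application to Buffer Dimensioning}\label{sec:dim}
We now combine the results of the two previous sections.
\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:sys}, the minimal buffer $B^*(N,g,d)$ satisfies \eqref{eq:law} for all $N\geq1$, $g\geq1$ and $d\geq0$.

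Furthermore, fix $g$ and $\theta\geq0$, and let $b$ be any limit point of $B^*(N,g,\lfloor\theta N\rfloor)/N$ as $N\to\infty$.
\begin{enumerate}
\item If $\theta=0$ and $g\geq2$ is an integer, then
\[
1/\sqrt{2g-1}\leq b\leq\sqrt{2/g}+4/g .
\]
\item If $\theta=1/\mu$ for a fixed integer $\mu\geq1$, then $b\sim\mu/(2g)$ as $g\to\infty$.
\item If $\theta\geq1$ and $g>1$, then
\[
g-\sqrt{g^2-1}\leq b\leq\min\left\{\frac1{2(g-1)},\;\beta\right\},
\]
where $\beta\in(0,1)$ solves $\beta(1+\ln(g/\beta))=1$. Hence $b\sim1/(2g)$ as $g\to\infty$, and $1-b\sim\sqrt{2(g-1)}$ as $g\to1$.
\end{enumerate}
\end{theorem}
The proof is in the appendix, and Table~\ref{tab:b} gives numerical values.

\begin{table}[h]
\centering
\caption{Bounds on the minimal buffer as a fraction of $N$, for $N\to\infty$. Without coding the fraction is $1$.}
\label{tab:b}
\begin{tabular}{|c|c|c|}
\hline
Bandwidth $g$ & No extra delay & Extra delay $N$\\ \hline
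$1.1$ & $0.91$ to $1$ & $0.64$ to $0.67$\\ \hline
$2$ & $0.57$ to $1$ & $0.26$ to $0.38$\\ \hline
$10$ & $0.22$ to $0.85$ & $0.050$ to $0.056$\\ \hline
$100$ & $0.070$ to $0.19$ & $0.0050$ to $0.0051$\\ \hline
\end{tabular}
\end{table}

\begin{remark}
By \eqref{eq:law}, an extra delay below $N/\sqrt g$ gains at most a constant factor. Between $N/\sqrt g$ and $N$, the product of buffer, bandwidth and extra delay is of order $N^2$, as long as the buffer exceeds one packet. Going beyond $N$ again gains at most a constant factor.
\end{remark}

\begin{remark}
The result can also be read as a limit on throughput. Suppose that the buffer holds at least one packet and is a fraction $x\leq1$ of the bandwidth--jitter product $gN$. The usable fraction $1/g$ of the bandwidth is then of order $x$ without coding, $x^{2/3}$ with coding and no extra delay, and $x^{1/2}$ with an extra delay equal to the jitter.
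\end{remark}

\section{Conclusion}\label{sec:conclusion}
The reordering byte offset is the buffer that in-order delivery requires when data is sent as is. With coding, it can be traded for bandwidth, even with no increase in worst-case delay, and the memory moves to the source. For a periodic flow with large packets in a lossless network with bounded jitter, we determined this trade-off up to constant factors for all parameters, and with exact constants in several asymptotic regimes. The exact value of $B^*$ remains open; with no extra delay and large $g$, our bounds differ by a factor $2$. It also remains to study networks with more structure, such as a few order-preserving paths, where smaller buffers may be possible.

\appendix[Proofs]

\subsection{Proof of Lemma~\ref{lem:batch}}
If $K\leq B$, then $H(Y\mid Y_0)\leq K=f(K)$ for any order. Assume $K>B$ and set
\begin{gather*}
\rho=f(K),\quad w=\lceil1/\varepsilon\rceil,\quad a=\rho/w,\quad \delta=\lceil\varepsilon^{-2}\rceil,\\
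J=\lceil K/a\rceil,\quad s_0=\lceil B/a\rceil,\quad q=(1+\varepsilon)a/K .
\end{gather*}
We have $B<\rho<K$ and $K\leq\rho^2/B=\varepsilon^3\rho^2$. Since $\varepsilon\leq1$, it follows that
\begin{equation}\label{eq:params}
a\leq\varepsilon\rho,\qquad\delta\leq2\varepsilon B,\qquad J\leq2Kw/\rho\leq4\varepsilon^2\rho .
\end{equation}

Give the packets independent labels, uniform on $(0,K]$. A packet with label $x$ is in \emph{slot} $\lceil x/a\rceil\in\{1,\dots,J\}$. Packets are released slot by slot, and by sequence number within a slot.

For $0\leq s<j\leq J$, call the pair $(s,j)$ \emph{short} if $(j-s)q<1$. If it is short, let $S_{s,j}$ be the set of packets in slots $s+1,\dots,j$. Otherwise let $S_{s,j}$ be the set of all $K$ packets. Put $S_{s,s}=\emptyset$. For fixed $s$, these sets increase with $j$. For a short pair and any packet $v$,
\begin{equation}\label{eq:prob}
(1+\varepsilon)\Pr(v\in S_{s,j})\leq(j-s)q .
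\end{equation}
Entropies below are computed for fixed sets of packets, and $\E$ averages over the choice of these sets.

\emph{Step 1: weights.} For $1\leq j\leq J$, let $y_j=\min(w,[j-s_0]^+)$. Define a probability distribution on $s\in\{0,\dots,j-1\}$ by
\[
\pi_j(s)=\begin{cases}1-y_j/w&\text{if }s=0,\\ 1/w&\text{if }s\geq\max(s_0,j-w),\\0&\text{otherwise.}\end{cases}
\]
Let $p_j(i)=\sum_{s\leq j-i}\pi_j(s)$ for $i\geq1$. Then $p_j(i)=0$ if $i>j$, and $p_j(i)=1-\min(i-1,y_j)/w$ otherwise. We need three properties:
\begin{itemize}
\item[(a)] for fixed $s$, $\pi_j(s)$ is non-increasing in $j>s$;
\item[(b)] for fixed $i$, $p_j(i)$ is non-increasing in $j\geq i$;
\item[(c)] $a\sum_ip_j(i)\leq BK/\rho+a$ for every $j$.
\end{itemize}
The first two follow from the formulas. For (c), observe that
\[
\sum_ip_j(i)=\sum_s\pi_j(s)(j-s)=\Big(1-\frac{y_j}w\Big)j+\frac{y_j(y_j+1)}{2w},
\]
and that $j\leq s_0+y_j$ unless $y_j=w$. With $x=ay_j$ and $as_0\leq B+a$, this gives
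\begin{align*}
a\sum_ip_j(i)&\leq\Big(1-\frac x\rho\Big)(B+a+x)+\frac{x(x+a)}{2\rho}\\
&\leq B+a+\frac{2x(\rho-B)-x^2}{2\rho}\leq\frac{\rho^2+B^2}{2\rho}+a,
\end{align*}
which is (c), because $\rho^2+B^2=2BK$.

\emph{Step 2: use of the buffer.} Let $n_0$ be the number of complete units delivered in state $Y_0$. A \emph{schedule} is a sequence $\mathbf k$ of integers $0=k_0\leq k_1\leq\dots\leq k_{J-1}$. Given a schedule, let $R_j$, for $j<J$, consist of $Y_0$ and the units up to $n_0+k_j\delta$. Let $R_J$ be the whole stream. Each $R_{j-1}$ is a function of $R_j$, and $R_0$ is equivalent to $Y_0$. Define
\begin{align*}
G_j(S)&=I(R_j;X_S\mid R_{j-1}),\\
F_{\mathbf k}&=\sum_{0\leq s<j\leq J}\pi_j(s)\,G_j(S_{s,j}).
\end{align*}
For a given schedule, the functions $G_j$ do not depend on the labels.

Now fix the labels. Let $n_j$ be the number of complete units delivered after slot $j$, and take the \emph{actual} schedule $k_j=\lfloor(n_j-n_0)/\delta\rfloor$. For $j\geq1$, let $Y_j$ consist of $Y_0$ and the state after slot $j$. Put $Q_j=R_j$ for $j<J$ and $Q_J=Y_J$. Then $Q_{j-1}$ is a function of $Q_j$, and $Q_j$ is a function of $Y_j$, hence of $(Y_s,X_{S_{s,j}})$ for every $s<j$. Therefore
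\begin{align*}
&H(Y_s\mid Q_{j-1},X_{S_{s,j-1}})\geq H(Y_s,Q_j\mid Q_{j-1},X_{S_{s,j}})\\
&\qquad=H(Q_j\mid Q_{j-1},X_{S_{s,j}})+H(Y_s\mid Q_j,X_{S_{s,j}}).
\end{align*}
Summing over $j$ gives
\begin{equation}\label{eq:chain}
\sum_{j>s}H(Q_j\mid Q_{j-1},X_{S_{s,j}})\leq H(Y_s\mid Q_s).
\end{equation}
The right-hand side is $0$ for $s=0$. For $0<s<J$ it is at most $B+\delta$, because $Y_s$ consists of $Q_s$, the buffer, and less than $\delta$ further delivered units.

By the chain rule, $H(Y\mid Y_0)=\sum_jH(Q_j\mid Q_{j-1})$. For all $s<j$,
\[
H(Q_j\mid Q_{j-1})\leq H(Q_j\mid Q_{j-1},X_{S_{s,j}})+G_j(S_{s,j}).
\]
This is an equality for $j<J$, and for $j=J$ it follows from $G_J(S)=H(X_S\mid Q_{J-1})$. Average over $s$ with weights $\pi_j(s)$, sum over $j$, and apply \eqref{eq:chain}. Only $s=s_0,\dots,J-1$ contribute, each with weight at most $1/w$. Since $J-s_0\leq(K-B)/a+1$, we obtain
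\begin{align}
H(Y\mid Y_0)&\leq\frac{J-s_0}{w}(B+\delta)+F_{\mathbf k}\nonumber\\
&\leq(1+2\varepsilon)\Big(\frac{B(K-B)}\rho+a\Big)+F_{\mathbf k}.\label{eq:step2}
\end{align}

\emph{Step 3: comparison with independent sets.} Let $U_1,\dots,U_K$ be uniform on $(0,1)$, independent of each other and of the labels. Let $T_i=\{v:U_v\leq iq\}$. For any fixed schedule, put
\[
\bar F_{\mathbf k}=\sum_{s<j}\pi_j(s)\,\E\,G_j(T_{j-s}).
\]
We claim that
\begin{equation}\label{eq:step3}
\bar F_{\mathbf k}\leq(1+\varepsilon)(BK/\rho+a).
\end{equation}
For $i\geq1$ and $0\leq j\leq J$, let
\[
\gamma_j(i)=\E\,H(X_{T_i\setminus T_{i-1}}\mid X_{T_{i-1}},R_j).
\]
This is non-increasing in $j$, and $\gamma_J(i)=0$. It is also non-increasing in $i$. Indeed,
\[
\gamma_j(i+1)\leq\E\,H(X_{T_{i+1}\setminus T_i}\mid X_{T_{i-1}},R_j)\leq\gamma_j(i),
\]
because, given $T_{i-1}$, the set $T_{i+1}\setminus T_i$ is distributed as a subset of $T_i\setminus T_{i-1}$. In particular, $\gamma_j(i)\leq\E|T_1|\leq(1+\varepsilon)a$.

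We have $\E\,G_j(T_t)=\sum_{i\leq t}(\gamma_{j-1}(i)-\gamma_j(i))$, hence
\begin{equation}\label{eq:layer}
\bar F_{\mathbf k}=\int_0^{(1+\varepsilon)a}\sum_{i,j}p_j(i)\,\mathbf 1_{\{\gamma_j(i)\leq\omega<\gamma_{j-1}(i)\}}\,d\omega .
\end{equation}
Fix $\omega$ and let $j(i)=\min\{j\geq0:\gamma_j(i)\leq\omega\}$, which is non-increasing in $i$. The integrand is the sum of $p_{j(i)}(i)$ over those $i$ for which $j(i)\geq i$. If there is such an $i$, let $i^*$ be the largest. For $i\leq i^*$ we have $j(i)\geq j(i^*)\geq i^*\geq i$, so (b) gives $p_{j(i)}(i)\leq p_{i^*}(i)$. The integrand is thus at most $\max_j\sum_ip_j(i)$, and \eqref{eq:step3} follows from \eqref{eq:layer} and (c).

\emph{Step 4: an exponential inequality.} We show that, for every fixed schedule,
\begin{equation}\label{eq:mgf}
\E\exp\big(\varepsilon(F_{\mathbf k}-\bar F_{\mathbf k})\big)\leq1 .
\end{equation}
For $0\leq v\leq K$, define $F^{(v)}$ like $F_{\mathbf k}$, with $S_{s,j}$ replaced by
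\[
(S_{s,j}\cap\{1,\dots,v\})\cup(T_{j-s}\cap\{v+1,\dots,K\}),
\]
and averaged over $U_1,\dots,U_K$. Then $F^{(v)}$ depends only on the first $v$ labels, $F^{(0)}=\bar F_{\mathbf k}$ and $F^{(K)}=F_{\mathbf k}$.

Fix $v\geq1$ and the first $v-1$ labels. Let $A_{s,j}$ be the displayed set with $v$ removed, and let
\[
\Delta_{s,j}=\E_U\,I(R_j;X_v\mid R_{j-1},X_{A_{s,j}})\geq0 .
\]
For fixed $s$, the sets $A_{s,j}$ increase with $j$. Hence the mutual information above is at most
\[
H(X_v\mid R_{j-1},X_{A_{s,j-1}})-H(X_v\mid R_j,X_{A_{s,j}}),
\]
where $A_{s,s}=\emptyset$. These terms telescope, so $\sum_{j>s}\Delta_{s,j}\leq H(X_v)\leq1$.

For a pair that is not short, the displayed set contains all packets, whatever $v$ is. Thus $F^{(v)}-F^{(v-1)}=\xi-\zeta$, where, with sums over short pairs,
\[
\xi=\sum\pi_j(s)\mathbf 1_{\{v\in S_{s,j}\}}\Delta_{s,j},\quad
\zeta=\sum\pi_j(s)(j-s)q\,\Delta_{s,j}.
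\]
If packet $v$ is in slot $t$, then by (a),
\[
0\leq\xi\leq\sum_{s<t}\pi_t(s)\sum_{j\geq t}\Delta_{s,j}\leq1 .
\]
Now average over the label of $v$. By convexity, the inequality $e^\varepsilon-1\leq\varepsilon(1+\varepsilon)$, and \eqref{eq:prob},
\[
\E\,e^{\varepsilon\xi}\leq1+\varepsilon(1+\varepsilon)\E\,\xi\leq e^{\varepsilon\zeta}.
\]
So $\exp(\varepsilon F^{(v)})$ is a supermartingale, which proves \eqref{eq:mgf}.

\emph{Step 5: one order for all schedules.} Give schedule $\mathbf k$ the weight
\[
\prod_{j=1}^{J-1}2^{-(1+k_j-k_{j-1})}=2^{-(J-1+k_{J-1})}.
\]
These weights sum to $1$. By \eqref{eq:mgf}, there are labels for which the weighted sum of $\exp(\varepsilon(F_{\mathbf k}-\bar F_{\mathbf k}))$ over all schedules is at most $1$. For these labels, every schedule satisfies
\[
F_{\mathbf k}\leq\bar F_{\mathbf k}+(J+k_{J-1})\,\varepsilon^{-1}\ln2 .
\]
This holds in particular for the actual schedule, which has $k_{J-1}\leq\ell/\delta\leq\varepsilon^2\ell$. Combine it with \eqref{eq:params}, \eqref{eq:step2} and \eqref{eq:step3}, and use $B(K-B)+BK=\rho^2$:
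\begin{align*}
H(Y\mid Y_0)&\leq(1+2\varepsilon)(\rho+2a)+3\varepsilon\rho+0.7\,\varepsilon\ell\\
&\leq(1+11\varepsilon)\rho+0.7\,\varepsilon\ell .
\end{align*}
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\varepsilon=B^{-1/3}$ and $\eta=\min(N,d+\lfloor B\rfloor+1)$. For an integer $u$, let $K_u$ be the number of packets emitted in $(u-\eta,u]$. For a phase $\varphi\in\{1,\dots,N\}$, let $\mathcal U$ be the set of times $\varphi,\varphi+N,\dots$ that do not exceed $n$. Each packet is counted in $K_u$ for $\eta$ values of $u$, and emission times are fixed. We can therefore choose $\varphi$ such that
\begin{equation}\label{eq:phase}
\sum_{u\in\mathcal U}K_u\leq\frac\eta N\,(gn+o(n)).
\end{equation}

At each time $u\in\mathcal U$, the network releases all packets emitted in $(u-N,u]$. It releases first the $K_u$ \emph{recent} ones, in the order given by Lemma~\ref{lem:batch}, and then the \emph{old} ones. The orders are chosen one batch after the other. Even with feedback, a packet emitted at time $t$ is a function of the units produced by time $t$, and the payloads of a batch do not depend on the order of this batch. Let $Y_u^-$, $Y_u'$ and $Y_u$ be the states before the batch, after its recent packets, and after the whole batch.

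First, we show that
\begin{equation}\label{eq:deadline}
H(Y_u)\geq u-d .
\end{equation}
The network could delay every packet emitted after time $u$ beyond time $u+N$. The units up to $u-d$ must nevertheless be delivered by time $u+N$, so they are functions of $Y_u$.

Second, we show that $Y_u$ is a function of $Y_u'$. This is clear if there are no old packets. Otherwise $\eta>d+B$ and $u-\eta\geq1$, and the old packets are functions of the units up to $u-\eta$. Suppose that these units are not all delivered in state $Y_u'$. Then $Y_u'$, and hence $Y_u$, is a function of these units and of the buffer content in $Y_u'$. This gives $H(Y_u)\leq u-\eta+B<u-d$, which contradicts \eqref{eq:deadline}. So these units are delivered in state $Y_u'$, and the old packets are functions of $Y_u'$.

Lemma~\ref{lem:batch} now gives
\[
H(Y_u)\leq H(Y_u')\leq H(Y_u^-)+(1+11\varepsilon)f(K_u)+0.7\,\varepsilon\ell_u,
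\]
with $\sum_u\ell_u\leq n$. The state $Y_u^-$ is a function of $Y_{u-N}$, and is constant for the first batch. Sum over $\mathcal U$ and apply \eqref{eq:deadline} to the last batch:
\[
n-N-d\leq(1+11\varepsilon)\sum_{u\in\mathcal U}f(K_u)+0.7\,\varepsilon n .
\]
There are at most $\nu=n/N+1$ batches. As $f$ is concave and $f(0)=0$, the sum is at most $\nu f(\sum_uK_u/\nu)$. Divide by $\nu$, use \eqref{eq:phase} and let $n\to\infty$:
\[
(1-0.7\,\varepsilon)N\leq(1+11\varepsilon)f(g\eta).
\]
Finally, $g\eta\geq B$, and $(1+11\varepsilon)/(1-0.7\varepsilon)\leq1+40\varepsilon$ for $\varepsilon\leq1$. This proves \eqref{eq:lower}. \qed

\emph{Timing that depends on content.} We now justify the second remark after the theorem. Fix $n$. Each network behaviour used above is described by a phase and a priority order on sequence numbers, so the number of behaviours is bounded independently of $L$. Call two streams equivalent if they give the same number of emissions in each interval $(i-1,i]$, $i\leq n$, and, under each behaviour, the same number of complete units delivered before and after each arrival up to time $n$. The number of classes is bounded independently of $L$.

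Draw the stream uniformly from a largest class. The first $i$ units then have entropy at least $i-o(1)$ as $L\to\infty$. The proof of Lemma~\ref{lem:batch} only needs the above counts to be fixed, and uses no property of the distribution of the stream. In the proof of the theorem, \eqref{eq:deadline} loses $o(1)$, and the exact number of delivered bits adds $o(1)$ to the bound $u-\eta+B$. As $\eta>d+B$ is strict, the contradiction persists for large $L$. Letting $L\to\infty$ and then $n\to\infty$ gives \eqref{eq:lower}.

\subsection{Proof of Theorem~\ref{thm:source}}
At times $u=N,2N,\dots$, up to $n$, the network releases the packets emitted in $(u-N,u]$. Those emitted in $[i,i+1)$ form group $i$, and the groups are released in the order $i=u,u-1,\dots,u-N$. Let $Y^-$ and $Y$ be the states before and after the batch. Note that $Y^-$ is a function of the units up to $u-N$.

Let $i\geq u-N$ be the smallest index such that fewer than $i$ complete units are delivered just before group $i$. It exists, because $i=u$ qualifies. Let $O$ and $Z$ be the delivered bits and the buffer content at that point. Then $O$ is a function of $Y^-$, $\Sigma_i$ and the units after $i$. The triple $(O,Y^-,\Sigma_i)$ is a function of the units up to $i$, hence is independent of the later units. It follows that $H(O\mid Y^-,\Sigma_i)=0$.

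Group $i$ is a function of $\Sigma_i$. By minimality of $i$, each group $j<i$ is a function of the bits that are delivered before it arrives. So $Y$ is a function of $(Y^-,\Sigma_i,Z)$, and
\[
H(Y)\leq H(Y^-)+B_{\mathrm s}+B .
\]
Sum over the batches and use \eqref{eq:deadline}, whose proof applies unchanged. We get $n-N-d\leq(n/N)(B_{\mathrm s}+B)$, and we let $n\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:stair}}
We show by induction on $t$ that, after $t$ useful arrivals, each piece $k_0+j\leq k_1$ with $j\geq1$ is delivered or has at least $t-j+1$ stored symbols. This is trivial for $t=0$, and other arrivals cannot invalidate it.

Consider the $t$th useful arrival and an undelivered piece $k_0+j\leq k_1$ with $j\leq t$. By the induction hypothesis, this piece has at least $t-j$ symbols. As no piece holds $m$ symbols between arrivals, we have $j>t-m$, and for the same reason the position $k$ is at least $k_0+t-m$. The offset $j'=k_0+j-k$ of the piece thus satisfies $1\leq j'\leq m-(t-j)$. Its limit of $m-j'+1$ symbols is at least $t-j+1$, so the piece has at least $t-j+1$ symbols after the arrival.

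For $j=k_1-k_0$ and $t=j+m-1$, piece $k_1$ is delivered, since it cannot hold $m$ symbols. \qed

\subsection{Proof of Theorem~\ref{thm:free}}
Let $z=\lceil\sqrt{g/2}\,\rceil$ and $m=\lceil gN/(g-1)\rceil$. Cut each unit into $z$ pieces of $m$ symbols, so that a symbol has size $1/(zm)$. Independently, cut each unit into $g$ equal fragments. Units with index at most $0$ are zero and count as delivered.

When unit $i$ is produced, the source emits $g$ packets. Each contains a different fragment of unit $i$ and carries the $zN$ pieces of units $i-N+1,\dots,i$. The payload has size $1/g+N/m\leq1$, and the source stores $N$ units. A piece is carried by at most $gN$ consecutive packets, so a field with at least $gN$ elements suffices. Any large multiple of $gzm$ is therefore a suitable $L$.

The receiver runs the staircase buffer. It also keeps the fragments of units that are not completely delivered. Whenever the first such unit has all its fragments, the receiver delivers the rest of it. By induction, unit $i$ is delivered once all packets of the units up to $i$ have arrived. This happens less than $V$ after its production.

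Unit $i-N$ is produced at least $V$ before unit $i$. Hence the position is at least $z(i-N)$ when a packet of unit $i$ arrives, and this packet carries all undelivered pieces up to $zi$.

Suppose that, between two arrivals, the position is $k$ and $t\geq1$ fragments are stored. Each of them belongs to a unit whose last piece is at least $k+1$. Let the earliest to arrive belong to unit $i$, and let $k_0$ be the position just before it arrived. Then $z(i-N)\leq k_0<k+1\leq zi$. All $t$ packets that brought these fragments are useful in the sense of Lemma~\ref{lem:stair}, with $k_1=k+1$. Since piece $k+1$ is not delivered, $t<zN+m-1$. Adding fragments and symbols gives
\[
B\leq\frac{zN+m}{g}+\frac{m+1}{2z}.
\]
Since $z\leq\sqrt{g/2}+1$ and $m\leq2N$, the first term is at most $N/\sqrt{2g}+3N/g$. Since $2z\geq\sqrt{2g}\geq2$ and $m+1\leq N+2N/g+2$, the second is at most $N/\sqrt{2g}+N/g+1$. This proves \eqref{eq:free}. \qed

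\subsection{Proof of Theorem~\ref{thm:burst}}
We extend the stream with zero units at both ends, those with index at most $0$ counting as delivered. We take $L$ such that all symbols are whole numbers of bits and all fields have enough points.

\textbf{Item (1).} Use symbols of size $1/P$ and pieces of $m=W$ symbols. Then $\tau$ units make $P/M$ pieces, and $W$ units make $P$ pieces. At time $i\tau$, the source emits burst $i$. It consists of $P+W-1$ packets, each of which carries the $P$ pieces of the last $W$ units. The receiver runs the staircase buffer. This gives \eqref{eq:burst}.

We show by induction that the units up to $i\tau$ are delivered before time $i\tau+N$. This is trivial for $i\leq0$. By the hypothesis for $i-M$, and because $M\tau\geq N$, the units up to $i\tau-W$ are delivered before burst $i$ is emitted. All packets of this burst are then useful in Lemma~\ref{lem:stair}, with $k_1-k_0=P$, and they arrive before time $i\tau+N$. This completes the induction. A unit waits at most $\tau-1\leq d$ for the next burst, so it meets its deadline.

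\textbf{Item (2).} At times $N,2N,\dots$, the source emits $K$ packets that encode the last $N$ units. Different bursts do not interleave at the receiver, and the extra delay is $N-1$.

Let $\omega_0=1$, $\omega_t=\min(1,B/t)$ for $0<t<K$, and $\omega_K=0$. For $t=1,\dots,K$, reserve a share $\omega_{t-1}-\omega_t$ of each payload for layer $t$. This layer encodes the next $t(\omega_{t-1}-\omega_t)$ units as a polynomial of degree less than $t$, so any $t$ packets determine it. The layers hold in total
\[
\sum_{t=0}^{K-1}\omega_t\geq\int_0^K\min(1,B/x)\,dx=B\Big(1+\ln\frac KB\Big)\geq N
\]
units. At the $t$th arrival of a burst, the receiver decodes and delivers layer $t$. It keeps only the later layers of the $t$ packets, whose size is $t\omega_t\leq B$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Let $D=\min(N,d+1)$ and $\Phi=\min\{N/\sqrt g,\;N^2/(gD)\}$. We always have $B^*\leq N-1$, which settles the case $N=1$. Assume $N\geq2$.

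For the lower bound in \eqref{eq:law}, take any $B$ with $\max(1,B^*)<B\leq N$. Theorem~\ref{thm:lower} gives
\[
N^2\leq2\cdot41^2\,gB(D+B)\leq82^2\,gB\max(D,B).
\]
Hence $B\geq\Phi/82^2$, and so $\max(1,B^*)\geq\Phi/82^2$.

For the upper bound, if $g<36$ then $B^*\leq N\leq36\Phi$. If $g\geq36$, Theorem~\ref{thm:free} with $\lfloor g\rfloor$ packets per unit gives $B^*=O(1+N/\sqrt g)$. It remains to treat the case $N^2/(gD)<N/\sqrt g$, in which $gD>N\sqrt g\geq6N$. Apply item~1 of Theorem~\ref{thm:burst} with $\tau=D$ and the largest multiple $P$ of $M$ such that $P+W-1\leq gD$. Since $W<2N$ and $M\leq N$, we have $P\geq gD-3N\geq gD/2$. Thus $B^*\leq4N^2/(gD)$, which completes the proof of \eqref{eq:law}.

Now fix $g$ and $\theta$. By \eqref{eq:law}, $B^*\to\infty$ as $N\to\infty$, so Theorem~\ref{thm:lower} gives
\begin{equation}\label{eq:limit}
1+b^2\leq2gb\min(1,\theta+b).
\end{equation}

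Item~1 follows from \eqref{eq:limit} and Theorem~\ref{thm:free}.

For item~2, let $g>\mu$. Apply item~1 of Theorem~\ref{thm:burst} with $\tau=\lceil N/\mu\rceil$ and the largest $P$ that the bandwidth allows. Then $M\leq\mu$, $W=N+O(1)$ and $P=(g/\mu-1)N+O(1)$. Together with \eqref{eq:limit}, this gives
\begin{equation}\label{eq:mu}
\frac{\mu}{2g(1+\mu b)}\leq b\leq\frac{\mu}{2(g-\mu)},
\end{equation}
and both sides are asymptotic to $\mu/(2g)$.

For item~3, \eqref{eq:limit} reads $1+b^2\leq2gb$, whence $b\geq g-\sqrt{g^2-1}$. The bound $1/(2(g-1))$ is \eqref{eq:mu} with $\mu=1$, since $B^*$ is non-increasing in $d$. The function $x(1+\ln(g/x))$ is increasing on $(0,g)$. So for $\beta<\beta'<1$ and large $N$, item~2 of Theorem~\ref{thm:burst} applies with $K=\lfloor gN\rfloor$ and $B=\lceil\beta'N\rceil$. Hence $b\leq\beta$.

As $g\to\infty$, both $g-\sqrt{g^2-1}$ and $1/(2(g-1))$ are asymptotic to $1/(2g)$. As $g\to1$, we have $1-g+\sqrt{g^2-1}\sim\sqrt{2(g-1)}$. Also $\beta\to1$ and
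\[
\ln g=1/\beta-1+\ln\beta\sim(1-\beta)^2/2,
\]
so $1-\beta\sim\sqrt{2(g-1)}$ as well. \qed

\end{document}
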